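# Quantifying the Price of Delayed Network-Assist Signals: Tight Regret in Terms of State Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract—Network-assist signals tell a learning agent which state the network is in, but they arrive late. For a multi-armed bandit (MAB) with $S$ recurring states, $K$ suggested arms per state, $M$ state changes and signal delay at most $C$, Dai, Wang, Ye and Lui obtained regret $O(\sqrt{SKT\log T}+CM)$ over $T$ slots. We show that the delay term can be reduced polynomially. Suppose that state $s$ has $K_s$ suggested arms, occupies $T_s$ slots, and is followed $M_{ss'}$ times by state $s'$. If every visit to a state lasts at least $4C$ slots, then under explicit size conditions the minimax regret is, up to universal constants,**

$$\sum_s\sqrt{K_sT_s}+CS+\sum_{s,s'}\min\Big\{CM_{ss'},\sqrt{M_{ss'}T_s}\Big\}.$$

**Our algorithm attains this rate knowing only $C$ and which transitions occur. Shorter visits and an unknown transition graph each add one term, and we prove that neither term can be dropped. Even with both terms, the bound is $O(\sqrt{SKT}+CM)$. The upper bound extends to continuous arm spaces.**

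## I. INTRODUCTION

The best operating parameters of a network protocol depend on conditions that change and later recur. Channels are occupied and released, and queues build up and drain. Networks often report such conditions through inexpensive signals, such as spectrum sensing results or explicit congestion notification (ECN).

Dai, Wang, Ye and Lui [1] modeled this situation as an MAB in which each state change is announced within $C$ slots, together with a subset of promising arms. Their DNS-UCB algorithm keeps one learner per state. Its regret is

$$O\Big(\sqrt{|\mathcal S||\mathcal A|_{\max}T\log T}+CM\Big),\tag{1}$$

where $\mathcal S$ is the set of states and $|\mathcal A|_{\max}$ is the size of the largest subset. The logarithm is the usual gap between UCB and a minimax policy [2]. The term $CM$ is more serious. It writes off every slot in which a signal is in transit, and it is linear in $T$ when delays are a fixed fraction of the time between changes.

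Alternatively, the agent can ignore the signals. Switching-bandit algorithms have regret $\tilde O(\sqrt{|\mathcal A|MT})$ on the full arm set $\mathcal A$ [3]–[5], where $\tilde O$ hides logarithms. This becomes $\tilde O(\sqrt{|\mathcal S|MT})$ if the best arm of every state is supplied in advance [3], [6].

In contrast, we use old signals to act ahead of new ones. Past signals show which states tend to follow the present one, and they let the agent learn a good arm for each. By occasionally trying these few arms, the agent can notice a frequent transition before it is announced. Rare transitions are left to the signal. We make the following contributions:

1) We design DNS-Watch, which pays $O(\min\{CM_{ss'},\sqrt{M_{ss'}T_s}\})$ for the repetitions of each transition. It has no logarithmic loss and does not know the horizon or any count (Theorem 1).
2) We extend it to continuous arm spaces, improving both terms of the corresponding bound in [1] (Theorem 2).
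3) We prove a matching lower bound for each prescribed matrix of transition counts (Theorem 3), and deduce the worst-case rate in the parameters of Eq. (1) (Corollary 1).
4) We show that short visits and an unknown transition graph each make the problem strictly harder (Proposition 1).

## II. SYSTEM MODEL AND PROBLEM FORMULATION

We use the model of [1]. Write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The state sequence $s_1,\dots,s_T$ is fixed in advance and has $M\ge1$ change-points $g_1<\dots<g_M$. Put $g_0=1$ and $g_{M+1}=T+1$. *Visit* $i$ consists of slots $g_i,\dots,g_{i+1}-1$, and its state is $\sigma_i$.

The initial state is announced in slot 1. Visit $i\ge1$ is announced at the start of slot $g_i+d_i$, where the delays $d_i\in\{0,\dots,C\}$ are fixed and unknown. The signal reveals $\sigma_i$ and a subset $\mathcal A_{\sigma_i}\subseteq\mathcal A$, but not $g_i$. As in [1], the integer $C\ge1$ is known, and $g_{i+1}-g_i>C$ for $i\in[M-1]$.

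Playing arm $a$ in state $s$ gives an independent payoff in $[0,1]$, from a fixed distribution with mean $\mu_s(a)$. We treat the subsets as guidance: the agent may play any arm, and every arm has a payoff distribution in every state, as occupied channels do in the experiments of [1]. We do not assume that $\mathcal A_s$ contains a best arm of $\mathcal A$. With $v_s=\max_{a\in\mathcal A_s}\mu_s(a)$ and $r_t$ the payoff in slot $t$, the regret is

$$R(T)=\mathbb E\sum_{t=1}^T(v_{s_t}-r_t).$$

Let $K_s=|\mathcal A_s|$, let $T_s$ be the number of slots in state $s$, and let $M_{ss'}$ be the number of changes from $s$ to $s'$. These numbers form the *profile* of the environment. The *transition graph* has edge set $\mathcal E=\{(s,s'):M_{ss'}>0\}$. A visit is *short* if it has fewer than $4C$ slots, and $M_{\rm sh}$ is the number of short visits. Our bounds are expressed through

$$\Phi=\sum_{s\in\mathcal S}\sqrt{K_sT_s}+C|\mathcal S|+\sum_{(s,s')\in\mathcal E}\min\Big\{CM_{ss'},\sqrt{M_{ss'}T_s}\Big\}.\tag{2}$$

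In the continuous case, the arm space is $[0,1]$ and the signal reveals a closed interval $\mathcal X_s$ in place of $\mathcal A_s$. We assume $|\mu_s(a)-\mu_s(a')|\le L|a-a'|^\beta$ whenever $|a-a'|\le\delta$, with $\beta\in(0,1]$ known. The inequality then holds for all $a,a'$ with the constant $\bar L=\max\{1,L,\delta^{-\beta}\}$.

## III. ALGORITHM DESIGN

The agent must learn the announced state while watching for an unannounced change. We assign these tasks to two subroutines, Explorer and Tracker, which use alternate slots.

### A. Discrete Arm Space Algorithm (DNS-Watch)

**Replicas.** A *mixed arm* is a distribution over arms, sampled afresh at each play. We extend $\mu_s$ linearly to mixed arms. A *replica* of an arm or mixed arm has a *credit* $b>0$, its own play count $N$ and its own payoff sum $Y$. Both counters start at zero. The *index* of the replica is

$$\frac{Y+b+1}{N+1}.$$

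Each subroutine holds its own replicas and plays one with the largest index.

**Blocks.** *Phase* $i$ runs from the announcement of visit $i$ until just before the next announcement, or until slot $T$. It is cut into *blocks* of $C$ pairs of slots, the last possibly incomplete. A block becomes *certified* once its phase has continued for $C$ slots after its end. A certified block therefore lies entirely in the announced state.

Each announced state $s$ has its own Explorer, which works in epochs and recommends a mixed arm after each. The *leader* $\hat a_s$ is the recommendation of the latest epoch whose blocks are all certified. Until there is one, $\hat a_s$ is any arm of $\mathcal A_s$.

**Watch list.** At the start of a block with announced state $s$, let $\hat B$ count all blocks begun, including this one, and let $\hat B_s$ count those with announced state $s$. Let $\hat S$ and $\hat E$ count the distinct states and distinct transitions announced so far, and let $\hat M_{ss'}$ count the announced changes from $s$ to $s'$. Every previously announced state $s'\ne s$ receives the *period*

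$$h_{s'}=\begin{cases}\Big\lceil\sqrt{C\hat B_s/\max\{1,\hat M_{ss'}\}}\Big\rceil,&(s,s')\text{ is known},\\[2mm] \Big\lceil\sqrt{C\hat B\hat S/\hat E}\Big\rceil,&\text{otherwise}.\end{cases}\tag{3}$$

A transition is *known* if it has been announced before. If $\mathcal E$ is supplied, all its edges are known from the start, and the second case is replaced by $\infty$. State $s'$ is *watched* in the block if $h_{s'}\le C$. Put

$$P=\sum_{s'\text{ watched}}\frac{C}{h_{s'}},\qquad H=P+\frac CP\quad(\text{if }P>0).$$

**Algorithm 1: DNS-Watch**

1. On a signal, roll the Explorer of the previous state back to the end of its last certified block, or to its initial condition if there is none. Begin a new phase.
2. At the start of each block, compute the watch list and start a new Tracker with the current leaders. It keeps these leaders throughout the block.
3. In the first slot of each pair, play one step of Tracker.
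4. In the second slot, play one step of the announced state's Explorer. If Explorer is halted, repeat the arm just played by Tracker.

**Subroutine 1: Tracker** (announced state $s$, steps $u=1,\dots,C$)

If no state is watched, always play $\hat a_s$. Otherwise run stages $k=1,2,\dots$ as follows.

1. At the start of stage $k$, delete all replicas. Create a replica of $\hat a_s$ with credit $C/P$. For each watched $s'$, create a replica of $\hat a_{s'}$ with credit $k^2C/h_{s'}$.
2. At step $u$, for each watched $s'$ such that $h_{s'}$ divides $u$, add a replica of $\hat a_{s'}$ with credit 1, called a *probe*. Then play a replica of largest index.
3. Let $Q(\ell)$ be the total payoff of the first $\ell$ steps of the stage. Raise an *alarm* and end the stage as soon as no $\theta\in\mathbb R$ satisfies $|Q(\ell)-\theta\ell|\le k^3H$ for all $\ell$ so far.

**Subroutine 2: Explorer** (state $s$, epochs of $m=1,2,4,\dots$ blocks, which may span several phases)

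1. At the start of an epoch, replace all replicas by one replica of each arm of $\mathcal A_s$, with credit $b=\sqrt{mC/K_s}$. Set $F=12\sqrt{K_sC/m}+5\sqrt C$.
2. At each step, play a replica of largest index. Call that pair of slots *active*.
3. Within a block, sum Tracker's payoff minus Explorer's payoff over the active pairs. Once this sum reaches $F$, halt for the rest of the block, and call the block *halted*.
4. At the end of the epoch, list Explorer's arms, one entry per active pair. If more than $m/2$ blocks were halted, replace each entry from a halted block by Tracker's arm in the same pair. Recommend the uniform distribution on the list.

Halting limits Explorer's loss during an unannounced change. The replacement in Line 4 keeps the recommendation accurate when Explorer is often halted because Tracker holds better arms.

### B. Continuous Arm Space Algorithm (CNS-Watch)

Only Explorer changes. In an epoch of $m$ blocks, it divides $\mathcal X_s$ into $\lceil(mC)^{1/(2\beta+1)}\rceil$ equal cells. It uses their midpoints in place of $\mathcal A_s$, and their number in place of $K_s$.

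## IV. THEORETICAL ANALYSIS

All constants hidden in our results are universal.

### A. Performance Guarantee of DNS-Watch

**Theorem 1.** *Given only $C$, DNS-Watch has regret*

$$R(T)=O\Big(\Phi+CM_{\rm sh}+\min\big\{C|\mathcal E|,\sqrt{|\mathcal S||\mathcal E|T}\big\}\Big).\tag{4}$$

*If $\mathcal E$ is also supplied, then $R(T)=O(\Phi+CM_{\rm sh})$.*

**Remark 1.** Each of $|\mathcal S|$, $|\mathcal E|$ and $M_{\rm sh}$ is at most $2M$. Hence Eq. (4) is always $O(\sqrt{|\mathcal S||\mathcal A|_{\max}T}+CM)$, which improves Eq. (1). The last term of Eq. (4) is absorbed by $\Phi$ if $|\mathcal E|=O(|\mathcal S|)$, or if $M_{ss'}T_s\ge C^2$ on every edge.

If each state has at most $d$ successors, Cauchy–Schwarz bounds the last sum in Eq. (2) by $\min\{CM,\sqrt{dMT}\}$. For example, take a cycle of $T^{1/5}$ states with two arms each, visits of length $\sqrt T$, and $C=\sqrt T/8$. Then Eq. (1) is linear in $T$, the signal-free bounds are $\tilde O(T^{17/20})$, and Eq. (4) is $O(T^{3/4})$. The proof is in Appendices A and B.

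### B. Performance Guarantee of CNS-Watch

**Theorem 2.** *Both bounds of Theorem 1 hold for CNS-Watch when the first sum in Eq. (2) is replaced by $\bar L\sum_sT_s^{\frac{\beta+1}{2\beta+1}}$.*

**Remark 2.** This term is at most $\bar L|\mathcal S|^{\frac\beta{2\beta+1}}T^{\frac{\beta+1}{2\beta+1}}$. The bound in [1], which treats $\delta$ as a constant, is

$$O\Big(\big(L|\mathcal S|^{\frac\beta{2\beta+1}}+|\mathcal S|^{\frac12}\big)T^{\frac{\beta+1}{2\beta+1}}\log^{\frac\beta{2\beta+1}}T+CM\Big).$$

Besides reducing the delay term, Theorem 2 removes the logarithm and the $|\mathcal S|^{1/2}$ contribution. The proof is in Appendix C.

### C. Lower Bounds

**Theorem 3.** *Fix the profile of any state sequence, and let $V_s$ be its number of visits to $s$. Suppose that $2\le K_s\le T_s$ and $T_s\ge8CV_s$ for all $s$, and that $|\mathcal A|\ge\max\{2C,|\mathcal S|+1,\max_sK_s\}$. Every policy, even one that knows the profile, has regret $\Omega(\Phi)$ in some environment with this profile and no short visits.*

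**Corollary 1.** *Let $S,K\ge2$, $M\ge2S$, $T\ge\max\{16CM,2SK\}$ and $|\mathcal A|\ge\max\{2C,S+1,K\}$. Consider environments with at most $S$ states, at most $K$ arms per subset, at most $M$ changes and no short visits. Their minimax regret is*

$$\Theta\Big(\sqrt{SKT}+CS+\min\big\{CM,\sqrt{SMT}\big\}\Big),$$

*and DNS-Watch attains it given only $C$.*

**Proposition 1.** *Let $k\ge2$ be an integer.*

*(a) There is a family of two-state environments with $M_{\rm sh}\le k+1$ and $\Phi+C|\mathcal E|=O(C\sqrt k)$, on which every policy has worst-case regret $\Omega(Ck)$.*

*(b) There is a family of environments with no short visits, $|\mathcal E|\le2kC$ and $\Phi=O(C^2)$, on which every policy that is not given $\mathcal E$ has worst-case regret $\Omega(kC^2)$.*

**Remark 3.** Theorems 1 and 3 determine the minimax regret profile by profile. Proposition 1 shows that each additional term of Eq. (4) is attained on some family where it dominates the rest. We do not claim tightness for every profile with short visits. Nor do we claim it for small $|\mathcal A|$, where the signal-free bound can be smaller. The proofs are in Appendices D and E.

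## V. IMPLICATIONS FOR NETWORK APPLICATIONS

We specialize the bounds to the two applications of [1], assuming that visits are not short. These are consequences of the model, and we report no experiments.

### A. Wireless Channel Selection (Discrete Arms)

A state is a set of idle channels. Suppose primary users pass through a fixed cycle of distinct occupancy patterns, at unpredictable times. Each state then has one successor. The delay costs $O(C|\mathcal S|+\min\{CM,\sqrt{MT}\})$, however many channels there are.

### B. Rate-Based Congestion Control (Continuous Arms)

A state is a quantized ECN ratio. If the ratio moves only between adjacent levels, each state has at most two successors. Theorem 2 then gives the same delay cost, although the arm space is infinite.

## VI. RELATED WORK

The model, the use of one learner per state, and the removal of possibly mislabeled samples come from [1]. For switching bandits without signals, [3] treats a known number of changes, while [4], [5] and [7] adapt to an unknown number by scheduling tests of alternative arms. In [5], the gains of such tests pay for restarts, as they do in our Lemma 2. The authors of [8] monitor known classes of arms at rates proportional to the square roots of their change counts. Eq. (3) applies a similar square-root rule to transitions. Recurring optimal arms are studied in [9] and [10], and recurring hidden states with known or partly known models in [6]. Apart from [1], these works have no delayed state announcements.

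Several of our tools have earlier sources. A bonus that decays as the inverse of the play count appears in [11]. Probes resemble the quickly abandoned trials of infinite-armed bandits [12], and Explorer's halting rule resembles conservative exploration [13]. The grid follows [14]. Our lower bound uses the stationary bound of [3] and the idea of hiding a change in a rarely sampled arm [15]. To randomize a state sequence while preserving its transition counts, we use the last-exit construction for Eulerian trails [16], [17].

## VII. CONCLUSION

When visits last at least four times the maximum delay, late signals cost $C$ for each new state and $\min\{CM_{ss'},\sqrt{M_{ss'}T_s}\}$ for each edge of a known transition graph. Under the conditions of Theorem 3, this is optimal up to constants. The exact rates for short visits and for small arm sets remain open, as does a matching lower bound for continuous arms.

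## APPENDIX

### A. Replicas, Tracker and Explorer

The state sequence and delays are fixed, so the blocks, their certification and all periods are deterministic.

**Lemma 1.** *(a) Let $X_1,X_2,\dots$ be martingale differences, each confined to a predictable interval of length 1, and let $b>0$. Then $\xi=\sup_{n\ge1}(\sum_{i\le n}X_i-b)_+/n$ satisfies $\Pr(\xi>x)\le e^{-8bx}$. In particular, $\mathbb E\xi\le1/(8b)$.*

*(b) If a replica with credit $b$ has i.i.d. payoffs of mean $\nu$, its index is always at least $\nu-\xi$. Here $\xi$, its shortfall, depends only on its payoff sequence and obeys the bounds in (a).*

*(c) If a replica had index at least $y$ when it was last played, then $Y\ge yN-(b+1)$.*

*Proof.* By Hoeffding's lemma, $\exp(8x(\sum_{i\le n}X_i-nx))$ is a supermartingale. The maximal inequality gives (a). Applying (a) to $\nu$ minus the payoffs gives $Y+b+1\ge N(\nu-\xi)+1\ge(N+1)(\nu-\xi)$, which is (b). Part (c) follows from the definition of the index, since the last payoff is nonnegative. □

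**Lemma 2.** *Condition on the history at the start of a block with announced state $s$. Suppose Tracker makes $n\le C$ steps, the first $g$ in state $s$ and the others in state $s'$. Let $r_u$ be its payoff at step $u$, and let $\bar r_u$ be the current mean of the replica played. Put $\mu=\mu_s(\hat a_s)$ and*

$$\Lambda=\sum_{u\le g}(\mu-\bar r_u)_+,\qquad G=\sum_{u\le g}(\bar r_u-\mu)_+.$$

*(a) We have $\mathbb E[2\Lambda-G]\le O(P)$.*

*(b) If $s'$ is watched with period $h$, and $\mu'=\mu_{s'}(\hat a_{s'})$, then*

$$\mathbb E\Big[\sum_{u\le g}(\mu-r_u)+\sum_{g<u\le n}(\mu'-r_u)\Big]\le O(P+h).$$

*Proof.* The case $P=0$ is trivial. Otherwise $P\ge1$ and $H\ge2\sqrt C$. We generate payoffs by giving each replica a private i.i.d. sequence for each state.

In stage $k$, the sum of $b+1$ over the replicas created for watched states is at most $(k^2+3)P\le4k^2P$. Including the replica of $\hat a_s$,

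$$\sum(b+1)\le4k^2P+C/P+1\le5k^2H.\tag{5}$$

*Step 1: stationary pieces.* If stage $k$ starts by step $g$, its *piece* is its part up to step $g$. We call this piece *early*, set $\nu=\mu$, and take the replica of $\hat a_s$ as its reference. If the stage starts after step $g$, its piece is the whole stage. We call this piece *late*, set $\nu=\mu'$, and take the initial replica of $\hat a_{s'}$ as its reference. Late pieces are needed only for (b).

Let $\Lambda_k$ and $G_k$ be the sums of $(\nu-\bar r_u)_+$ and $(\bar r_u-\nu)_+$ over piece $k$. Let $p_k$ be the probability that stage $k$ starts, and let $q_k$ be the probability of an alarm at a step of its piece.

Every index played in the piece is at least $\nu-\xi$, where $\xi$ is the shortfall of the reference. Sum Lemma 1(c) over the replicas of mean below $\nu$. This gives

$$\sum_{u\text{ in piece }k}(\nu-r_u)\,\mathbb I\{\bar r_u<\nu\}\le C\xi+\sum_{\text{mean}<\nu}(b+1).$$

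The steps on the left are selected predictably, so the left side has expectation $\mathbb E\Lambda_k$. The reference does not appear in the sum on the right. Given the history at the start of the stage, $C\,\mathbb E\xi$ is at most $P/8$ for an early piece and $h/(8k^2)$ for a late one. Thus the conditional mean of $\Lambda_k$ is at most

$$5k^2P\quad\text{(early)},\qquad 5k^2H+h/k^2\quad\text{(late)}.\tag{6}$$

Let $Z_k$ be the largest absolute partial sum of $r_u-\bar r_u$ in the piece. Doob's $L^2$ inequality gives $\mathbb EZ_k\le\sqrt C\,p_k\le Hp_k$. An alarm in the piece rules out $\theta=\nu$, so it implies $\Lambda_k+G_k+Z_k>k^3H$. Hence

$$\mathbb EG_k\ge k^3Hq_k-\mathbb E\Lambda_k-Hp_k.\tag{7}$$

*Step 2: proof of (a).* We may take $n=g$. All pieces are then early, and $q_k\ge p_{k+1}$. Since $G_k\ge0$ and $P\le H$, Eqs. (6) and (7) give

$$\mathbb EG_k\ge(P/H)\,\mathbb EG_k\ge P(k^3p_{k+1}-6k^2p_k).$$

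Therefore $\mathbb E[2\Lambda-G]\le P\sum_k\big(16k^2-(k-1)^3\big)p_k$. Only finitely many coefficients are positive, so this is at most $O(P)$.

*Step 3: the stage that straddles the change.* Condition on the first $g$ steps, and suppose that stage $k$ contains both step $g$ and step $g+1$. Let its last step be $g+\ell_1+1$. Put $U=k^3H\ge1$ and

$$D(\ell)=\sum_{u=g+1}^{g+\ell}(\mu'-r_u).$$

We claim that

$$\mathbb E\,D(\ell_1+1)\le59U+3h.\tag{8}$$

The stage has no alarm through step $g+\ell_1$. So there is a $\theta$ such that every interval $I$ of the stage ending by that step has payoff within $2U$ of $\theta|I|$. With $\varepsilon=\mu'-\theta$, we get $|D(\ell)-\varepsilon\ell|\le2U$ for $\ell\le\ell_1$.

Let $\ell_0$ be the first $\ell$ within the stage at which $D(\ell)\ge4U$. This is a stopping time. If it exists, put $x=U/\ell_0$, and note that $x\le1/4$.

Consider the probes for $s'$ scheduled after step $g+\ell_0$, extending the schedule indefinitely for the analysis. Given the past, each independently has shortfall at most $x$ with probability at least $1-e^{-8x}\ge3x$. Let the first such probe be scheduled at step $g+\ell_0+w$. The conditional mean of $xw$ is then at most $h/3$.

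If $\ell_0$ does not exist or exceeds $\ell_1$, then $D(\ell_1)<4U$. Suppose instead that $\ell_0\le\ell_1$. Since $4U\le D(\ell_0)\le5U$, we have

$$2x\le\varepsilon\le7x.$$

We show that

$$x(\ell_1-\ell_0-w)\le7U.\tag{9}$$

This is trivial unless $\ell_0+w\le\ell_1$. In that case put $y=\mu'-x$. Let $I$ be the longest interval of the stage that ends at step $g+\ell_1$ and in which every played index is at least $y$. The selected probe always has index at least $y$, so $|I|>\ell_1-\ell_0-w$.

At the start of $I$, every replica satisfies $Y\le yN$. This is clear for new replicas, and hence when $I$ starts the stage. Otherwise, at the step preceding $I$, every existing replica had $Y+b+1<y(N+1)$. This implies $Y\le yN$ after that step, whether or not the replica was played.

At the end of $I$, each replica played in $I$ satisfies $Y\ge yN-(b+1)$. By Eq. (5), the payoff in $I$ is thus at least $y|I|-5U$. It is also at most $\theta|I|+2U$. Hence $x|I|\le(\varepsilon-x)|I|\le7U$, which proves Eq. (9).

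It follows that

$$D(\ell_1)\le2U+7x\ell_1\le2U+7U+7xw+49U.$$

The last step adds at most $1\le U$. Taking expectations proves Eq. (8).

*Step 4: proof of (b).* Let $\kappa$ be the number of stages started. Every piece ends in an alarm, except possibly those of the last stage and of the straddling stage. Hence $\sum_kk^3q_k\ge\mathbb E\sum_{k\le\kappa-2}k^3$. By Eqs. (6) and (7),

$$\mathbb E[\Lambda_k-G_k]\le11k^2Hp_k+2h/k^2-k^3Hq_k.$$

Sum over $k$ and add Eq. (8), using $U\le\kappa^3H$. The quantity in (b) is at most

$$7h+H\,\mathbb E\Big[70\kappa^3-\sum_{k\le\kappa-2}k^3\Big].$$

The bracket is bounded above by a universal constant. Finally, $P\ge C/h$ gives $H\le P+h$. □

Define $e_s(m)=\min\{1,\sqrt{K_s/(mC)}\}$ for $m\ge1$, and $e_s(m)=1$ for $m\le0$.

**Lemma 3.** *Consider an epoch of $m$ blocks for state $s$. Explorer's expected regret in its certified blocks is at most $4mCe_s(m)$. If all $m$ blocks are certified, the recommendation $a$ satisfies $\mathbb E(v_s-\mu_s(a))_+\le7e_s(m)$.*

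*Proof.* Write $K=K_s$. Both claims are trivial if $K>mC$, so assume $b\ge1$. Because of rollback, the certified blocks form an uninterrupted run of Explorer in state $s$. Let $N$ be its number of plays in this epoch, and let $\Delta$ be the sum of their gaps $v_s-\mu_s(\cdot)$.

By Lemma 1(b) and (c), these plays earn at least $N(v_s-\xi)-2Kb$. By Lemma 1(a), their total payoff exceeds the sum of their means by at most $b+N\xi'$. Therefore

$$\Delta\le N(\xi+\xi')+3Kb,\qquad\mathbb E[\xi+\xi']\le1/(4b).\tag{10}$$

Since $N\le mC=Kb^2$, the first claim follows.

If at most $m/2$ blocks are halted, then $N\ge mC/2$. The recommendation then has gap $\Delta/N\le\xi+\xi'+6/b$.

For the other case, let $N_j$ be the number of active pairs in block $j$. Let $Z_j$ be the sum over these pairs of the payoff difference, Tracker minus Explorer, centered by the means of the arms played. Put $Z=\sum_j(Z_j)_+$.

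Replacing the entries of a halted block $j$ lowers the sum of gaps by at least $F-Z_j$. More than $m/2$ blocks are halted, and $mF/4\ge3Kb$. By Eq. (10), the recommendation has gap at most $\xi+\xi'+\zeta$, where

$$\zeta=(Z-mF/4)_+/N.$$

For $\lambda>0$, Hoeffding's lemma and optional stopping show that $\exp(\lambda Z_j-\lambda^2N_j/4)$ has mean at most 1, given the history before block $j$. With $(Z_j)_+$ in place of $Z_j$, this mean is at most 2. Hence

$$\mathbb E\exp(\lambda Z-\lambda^2N/4)\le2^m.$$

On the event $\zeta>x>0$, the exponent exceeds $xmF$ when $\lambda=4x$. It exceeds $mF^2/(16C)\ge25m/16$ when $\lambda=F/(2C)$. The geometric mean of the two Markov bounds is

$$\Pr(\zeta>x)\le2^me^{-25m/32}e^{-xmF/2}\le e^{-xmF/2}.$$

Thus $\mathbb E\zeta\le2/(mF)\le1/(6b)$. In both cases the gap is at most the nonnegative quantity $\xi+\xi'+6/b+\zeta$, whose mean is at most $7/b$. □

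### B. Proof of Theorem 1

*Proof.* If $C>T$, then $R(T)\le T\le\Phi$. Assume $C\le T$.

*Step 1: counting blocks.* Let $B$ and $B_s$ be the final values of $\hat B$ and $\hat B_s$. Since $B\le T/(2C)+M+1$ and $(M-1)C\le T$, we have $CB\le4T$.

A phase is at most $C$ slots longer than its visit, and state $s$ has at most $T_s/C+2$ visits. Hence $CB_s\le2T_s+3C$. A state with $T_s\le C$ can occur only in the first or last visit, so at most one change leaves such states. Also, $M_{ss'}\le B_s$. These facts give

$$\sqrt C\,M\le\psi:=\sum_{(s,s')\in\mathcal E}\min\big\{CM_{ss'},\sqrt{CB_sM_{ss'}}\big\}=O(\Phi).\tag{11}$$

Let $n_s\le T_s/(2C)$ be the total number of certified blocks of $s$. Then

$$C\sum_{j=0}^{n_s}e_s(j)\le C+2\sqrt{K_sT_s}.\tag{12}$$

After $j\ge1$ certified blocks, the latest fully certified epoch has more than $j/4$ blocks. By Lemma 3, for every $j\ge0$ the leader after $j$ certified blocks satisfies

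$$\mathbb E(v_s-\mu_s(\hat a_s))_+\le14e_s(j).\tag{13}$$

*Step 2: certified blocks.* In such a block, Tracker's slots and the slots that repeat its arm have total expected regret at most

$$\mathbb E\big[2C(v_s-\mu_s(\hat a_s))_++2\Lambda-G\big].$$

When the $j$-th certified block of $s$ begins, at least $j-2$ blocks of $s$ are already certified. By Lemma 2(a) and Eq. (13), the display is at most $O(Ce_s(j-2)+P)$.

Explorer's own slots cost at most $\sum_{2^k\le n_s}4\cdot2^kCe_s(2^k)$ by Lemma 3. As $e_s$ is nonincreasing, this is $O(C\sum_{j=0}^{n_s}e_s(j))$. By Eq. (12), all certified blocks together cost $O(\Phi)$ plus $O(P)$ per block.

*Step 3: uncertified blocks.* Phase $i$ has at most two. Let $c_i$ be the number of certified blocks of $\sigma_i$ in earlier phases, and put $\eta_i=e_{\sigma_i}(c_i)$.

Fix an uncertified block of phase $i$, and let $R'$ be the expected regret of Tracker's slots in it. Its epoch has $m>c_i/2$ blocks. Over the active pairs, Explorer therefore earns at most

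$$\min\{F+1,C\}=O(C\eta_i+\sqrt C)$$

less than Tracker. In an inactive pair, both slots have the same expected payoff, unless the pair straddles the change. At most one pair straddles it, and at most one slot is unpaired. The regret of the block is thus at most $2R'+O(C\eta_i+\sqrt C)$.

If the block has no slot of visit $i+1$, Lemma 2(a) and Eq. (13) give $R'\le O(P+C\eta_i)$. Otherwise,

$$R'\le O(P+C\eta_i+C\eta_{i+1}+\bar h).$$

Here $\bar h$ is the period of $\sigma_{i+1}$ if that state is watched, by Lemma 2(b). If it is not watched, we take $\bar h=C$, apply Lemma 2(a) before the change, and charge 1 per step after it. For change $i+1$, let $\bar h_{i+1}$ be the largest such $\bar h$, or 0 if there is none.

A visit that is not short has the first block of its phase certified. Such visits to a given state therefore have distinct values of $c_i$. By Eq. (12), $C\sum_i\eta_i=O(\Phi+CM_{\rm sh})$. With Eq. (11), we conclude that

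$$R(T)=O\Big(\Phi+CM_{\rm sh}+\sum_{\text{blocks}}P+\sum_{i=1}^M\bar h_i\Big).\tag{14}$$

*Step 4: known transitions.* Suppose $s'$ is watched under the first case of Eq. (3) when $\hat B_s=j$. Then $j\le CM_{ss'}$ and $C/h_{s'}\le\sqrt{CM_{ss'}/j}$. Summing over $j\le\min\{B_s,CM_{ss'}\}$ and over edges, this case contributes at most $2\psi$ to $\sum P$.

Changes into a state not announced before contribute at most $C|\mathcal S|$ to $\sum\bar h_i$. Any other change along a known edge $(s,s')$, with $j$ earlier traversals, has

$$\bar h_i\le\min\Big\{C,\,2\sqrt{CB_s/\max\{1,j\}}\Big\}.$$

These terms sum to $O(\psi)$. This proves the theorem when $\mathcal E$ is supplied.

*Step 5: unknown transitions.* The second case of Eq. (3) contributes at most $\sqrt{C\hat S\hat E/\hat B}$ to $P$ in each block. Let $B^*,S^*,E^*$ be the counters at the last block in which it causes a state to be watched. Then $B^*S^*\le CE^*$. The counters are nondecreasing, so the total contribution is at most

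$$2\sqrt{CS^*E^*B^*}\le2\min\big\{C|\mathcal E|,\sqrt{CB|\mathcal S||\mathcal E|}\big\}.$$

Finally, consider the first traversal of the $(j+1)$-th distinct edge. If its destination was announced before, then $j\ge1$ and $\bar h_i\le\min\{C,2\sqrt{CB|\mathcal S|/j}\}$. These terms sum to at most four times the same minimum. Using $CB\le4T$ in Eq. (14) gives Eq. (4). □

### C. Proof of Theorem 2

*Proof.* Put $\alpha=\beta/(2\beta+1)\le1/3$. For $m\ge1$, redefine $e_s(m)=\min\{1,3\bar L(mC)^{-\alpha}\}$. A grid with $K=\lceil(mC)^{1/(2\beta+1)}\rceil$ cells has a midpoint whose mean is within $\bar LK^{-\beta}$ of $v_s$, and

$$\sqrt{K/(mC)}+\bar LK^{-\beta}\le3\bar L(mC)^{-\alpha}.$$

Apply Lemma 3 relative to the best midpoint and add this discretization error. Both of its conclusions hold with the new $e_s$. Lemma 2 is unchanged.

The new $e_s$ is nonincreasing, and it changes by a factor of at most 2 when its argument changes by a factor of at most 4. Thus Eq. (13) and the bound on $\min\{F+1,C\}$ remain valid. The right side of Eq. (12) becomes $C+O(\bar LT_s^{1-\alpha})$. The rest of Appendix B applies as written. □

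### D. Proofs of Theorem 3 and Corollary 1

We bound the average regret over random environments, so we may assume that the policy is deterministic. In every construction, $\mathcal A_s$ contains a best arm of state $s$, so no slot has negative expected regret.

Several constructions use the following deterministic payoffs. One *safe* arm pays $1/2$ in every state. In a *low* state, all other arms pay 0. A *high* state is the same, except that one other arm, its *winner*, pays 1. Different high states have different winners.

**Lemma 4.** *Suppose the current state is low and has been announced, and number the coming slots from 1. Given the past, let the next visit begin at a slot $\gamma$ uniform on $[2W]$, where $W\ge2C$, and let it be announced at slot $\gamma+C$. Independently of $\gamma$, let it have winner $a$ with probability $p_a$, and be low with the remaining probability. Then the expected regret in slots $1,\dots,\gamma+C-1$ is at least*

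$$\frac1{32}\sum_af(p_a),\qquad f(p)=\min\{Cp,\sqrt{Wp}\}.$$

*Proof.* Consider the run in which no change occurs. Let $N_a$ count its plays of $a$ in the first $W$ slots. For $p_a>0$, put $\ell=\min\{C,\lfloor\sqrt{W/p_a}\rfloor\}$. Then $1\le\ell\le W/2$ and $p_a\ell\ge f(p_a)/2$.

Suppose $N_a\ge W/(4\ell)$. With probability $1/2$ we have $\gamma>W$, and then these plays occur and cost $1/2$ each. They contribute at least $W/(16\ell)\ge p_a\ell/16$.

Suppose $N_a<W/(4\ell)$. At least $W/2-\ell N_a\ge W/4$ values of $\gamma\le W-\ell+1$ begin an interval of $\ell$ slots in which this run avoids $a$. If $\gamma$ is such a value and the winner is $a$, the policy follows the same run through that interval and loses at least $\ell/2$. This contributes at least $p_a\ell/16$.

The contributions of different arms concern different plays or disjoint events, so they add. □

*Proof of Theorem 3.* It suffices to bound the minimax regret below by a constant times each of the three terms of $\Phi$.

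*Step 1: a random sequence with the given profile.* For each state, list its successors in the order in which they occur in the original sequence. The final state's list has $V_s-1$ entries, and every other list has $V_s$. Shuffle the first $V_s-1$ entries of each list uniformly and independently. Start at the original initial state, and always follow the first unused entry.

This walk uses every entry. It can enter $s$ at most $V_s$ times, counting the start. So it can stop only at the final state, after using all entries that point to that state. If all entries pointing to $s'$ are used and the list of a non-final state $s$ ends in $s'$, then $s$ was visited $V_s$ times. All entries pointing to $s$ are then used as well. The claim follows by induction, because following last entries from any state leads to the final state.

Put $W_s=\lfloor T_s/(4V_s)\rfloor\ge2C$. Each visit to $s$ except the last has length $4C+\gamma-1$, with a fresh $\gamma$ uniform on $[2W_s]$. These lengths lie between $4C$ and $T_s/V_s$. The last visit takes the remainder of the $T_s$ slots. All changes have delay $C$. Every outcome has the required counts and no short visits.

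*Step 2: learning within states.* We use the following bound from [3, proof of Theorem 5.1]. For $2\le K\le n$, there is a distribution over $K$-armed Bernoulli instances under which every policy has expected regret $\Omega(\sqrt{Kn})$ in $n$ rounds.

Fix one sequence from Step 1. Draw such an instance independently on each $\mathcal A_s$, with $n=T_s$, and let the other arms pay 0 in state $s$. Given the instances of the other states, the slots of state $s$ form an ordinary bandit problem. The regret is therefore $\Omega(\sum_s\sqrt{K_sT_s})$.

*Step 3: first visits.* Keep the sequence fixed. Independently for each state, let a uniformly random arm of $\mathcal A$ pay 1 and all others pay 0, and let $\mathcal A_s$ contain that arm. In the first $C$ slots of a new state, the policy finds this arm with probability at most $C/|\mathcal A|\le1/2$. The regret is at least $C(|\mathcal S|-1)/2\ge C|\mathcal S|/4$.

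*Step 4: repeated transitions.* Let $M'_{ss'}$ count the entries $s'$ in the shuffled part of the list of $s$, and put

$$\phi_{ss'}=\min\{CM'_{ss'},\sqrt{M'_{ss'}T_s}\}.$$

Removing one entry lowers this expression by at most $C$. So $\sum\phi_{ss'}$ is at least the last term of $\Phi$ minus $C|\mathcal S|$. In view of Step 3, it suffices to prove a bound of $\Omega(\sum\phi_{ss'})$.

Label the states low or high so that the low-to-high edges carry at least a quarter of $\sum\phi_{ss'}$. A uniformly random labeling does so on average. Use the random sequence of Step 1.

Fix a low state $s$ with $n=V_s-1\ge1$, and one of its first $\lceil n/2\rceil$ visits. Given the past, the successor is $s'$ with probability $p_{s'}$, the fraction of $s'$ among the unused shuffled entries. Put $\bar p_{s'}=M'_{ss'}/n$. By exchangeability, $\mathbb Ep_{s'}=\bar p_{s'}$. At least $n/2$ entries are unused, so $p_{s'}\le2\bar p_{s'}$.

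Take $f$ from Lemma 4 with $W=W_s$. Since $f$ is nondecreasing and $f(p)/p$ is nonincreasing, for $\bar p_{s'}>0$ we have

$$\mathbb Ef(p_{s'})\ge\mathbb E[p_{s'}]\,\frac{f(2\bar p_{s'})}{2\bar p_{s'}}\ge\frac{f(\bar p_{s'})}2.$$

Apply Lemma 4 after the first $4C$ slots of each such visit. The slots charged to different visits are disjoint. State $s$ thus contributes at least

$$\frac n{128}\sum_{s'\text{ high}}f(\bar p_{s'})\ge\frac1{512}\sum_{s'\text{ high}}\phi_{ss'},$$

where we used $nW_s\ge T_s/16$. Summing over low states completes the proof. □

*Proof of Corollary 1.* The upper bound follows from Eq. (4), Cauchy–Schwarz and $|\mathcal E|\le M$. Appendix B also covers a sequence with no change.

For the lower bound, take a hub and $S-1$ leaves, with $K$ arms in each subset. Make $k=\lfloor M/(2S-2)\rfloor\ge1$ round trips from the hub to each leaf. Give each leaf $\lfloor T/(2S-2)\rfloor$ slots, and give the hub the rest, which is at least $T/2$. This profile satisfies the conditions of Theorem 3, and

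$$\Phi=\Omega\big(\sqrt{SKT}+CS+S\min\{Ck,\sqrt{kT}\}\big).$$

Since $Sk=\Theta(M)$, the claim follows. □

### E. Proof of Proposition 1

*Proof of (a).* Let $C=k^2$ and $T=4k(k^3+6C)$. There is one low state, whose subset is the safe arm. There is one high state, whose subset consists of $8k^2$ *risky* arms with a uniformly random winner.

Start in the low state. A low visit is announced at once, lasts $4C$ slots, and then ends with probability $k^{-3}$ per slot. A high visit lasts $C+1$ slots and has delay $C$. After $k$ high visits, the state stays low. By Markov's inequality, all $k$ high visits are completed with probability at least $3/4$, and the family consists of these outcomes.

Here $T=O(C^2)$, and the high state occupies $k(C+1)$ slots. Hence $\Phi+C|\mathcal E|=O(C\sqrt k)$. Also, $M_{\rm sh}\le k+1$.

Under the original distribution, consider the auxiliary run with the same signals in which the winner also pays 0. This run is independent of the winner. Call a risky play *blind* if the last announced state is low. Given the policy's observations, a blind play falls in a high visit with probability at most $Ck^{-3}$.

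Among the first $kC$ blind plays, the expected number in high visits is therefore at most $k^2$. At most $k$ risky plays are not blind. So the probability that any of these plays selects the winner in a high visit is at most $(k^2+k)/(8k^2)\le1/4$.

With probability at least $1/2$, there is no such play and all high visits are completed. The true run then agrees with the auxiliary run through the $kC$-th blind play, or until slot $T$ if there are fewer. In the first case, each of the $kC$ blind plays loses at least $1/2$. In the second, each high slot loses at least $1/2$. Some member of the family therefore has regret at least $kC/4$. □

*Proof of (b).* Let $C=k^3$. Take $C$ low and $C$ high states, each with two arms in its subset. Make $k$ sweeps. Each sweep passes through the low states in a fixed order and follows each with a high state, according to a fresh uniform permutation.

A low visit lasts $4C+\gamma-1$ slots, with a fresh $\gamma$ uniform on $[4C]$. The next high visit lasts $8C+1-\gamma$ slots. All delays equal $C$. The horizon is fixed, no visit is short, $T_s\le8kC$, and $|\mathcal E|\le M<2kC$. Consequently,

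$$\Phi=O\big(C\sqrt{kC}+C^2+M\sqrt{kC}\big)=O(C^2).$$

In the first $\lceil C/2\rceil$ low visits of each sweep, the next winner is uniform over at least $C/2$ arms. Lemma 4 with $W=2C$ gives regret at least $C/32$ for each of these visits. The total is at least $kC^2/64$. □
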